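# Learning Arbitrary Co-Sparse Analysis Operators from Subgaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analysis operator describes a class of signals through the filters that annihilate them. Generalization bounds for learning such operators are known, but they do not say whether an efficient method finds the operator behind the data.

We prove that one does. Suppose that each filter annihilates a fraction $\alpha$ of the training signals in $\mathbb R^p$, and that these signals span its hyperplane and are $K$-subgaussian relative to their own second moments. Then $p^{\mathrm{poly}(K/\alpha)}$ samples and operations suffice to compute a list that contains every filter exactly. The operator need not be random, incoherent or well conditioned, and the remaining signals may be adversarial. Noise causes an error linear in the noise level. If the true filters are the sparsest ones by a margin, a threshold test reduces the list to the operator.

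The result follows from a list-decoding algorithm that estimates the second moment matrix of any subgaussian distribution within a dimension-free spectral factor. Earlier algorithms for this task need certified anti-concentration, which co-sparse signals violate. We also show that the exponent must grow at least like $\alpha^{-2}$.

## I. Introduction

There are two standard ways to express that a signal $s\in\mathbb R^p$ is simple. The synthesis model builds it from a few columns of a dictionary. The co-sparse analysis model [1] asks that
$$\langle\omega_j,s\rangle\approx0\qquad\text{for all }j\in\Lambda .$$
The unit vectors $\omega_1,\dots,\omega_m$ are the *filters* and form the rows of the *analysis operator* $\Omega$. The *cosupport* $\Lambda$ varies from signal to signal and is not observed.

Seibert, Wörmann, Gribonval and Kleinsteuber [2] studied how many samples are needed before the empirical co-sparsity of a general or separable operator is close to its expectation. This controls the estimation error of a global minimizer. Whether an efficient method reaches the operator that generated the data is examined there by experiments only.

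Two features make this question difficult. The signals lie in exponentially many subspaces, so no two training signals need share one. Moreover, most signals may be outliers for a given filter, while its inliers are themselves concentrated on the hyperplanes of the other filters.

We answer the question when each filter vanishes on a constant fraction of the signals. Our main result, Theorem 13 in Section V, concerns an arbitrary training set of which an unknown fraction $\alpha$ is drawn from a $K$-subgaussian distribution with second moment matrix $\Sigma$. In time $p^{\mathrm{poly}(K/\alpha)}$ we compute a list containing a matrix $M$ with
$$\Sigma\preceq M\preceq \mathrm{poly}(K/\alpha)\,\Sigma .$$
The matrix $\Sigma$ may be singular, in which case $M$ has exactly the same kernel. Section VI applies this to all filters at once. The examples there include separable operators and finite differences in an unknown basis.

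The proof has two parts. Section IV shows that the moments of subgaussian samples admit a decomposition that a semidefinite program can find. Section V turns the decomposition into a randomized descent method. Either one of its tensors is sensitive to the current error, and a random contraction reveals a descent direction, or the data behave like a Gaussian scale mixture along the error, and an eigenvector of a random matrix makes progress.

## II. Notation

Throughout, $p\ge2$, and $q\le p$ is the dimension in which the algorithm currently works. We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The constants $c,c_0,c_1$ and those in $O(\cdot)$ are universal. The letter $g$ denotes a standard Gaussian vector.

For points $x_1,\dots,x_N$ and weights $w\in[0,1]^N$, put $\mu_w=\frac1N\sum_iw_i\delta_{x_i}$. If $w$ is the indicator of a set $I$, we write $\mu_I$. The Fourier transform of a signed measure is $\hat\nu(\xi)=\int e^{\mathrm i\langle\xi,x\rangle}d\nu$.

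The Hermite tensors are the symmetric tensors defined by
$$e^{\langle\xi,x\rangle-\|\xi\|^2/2}=\sum_k\frac{\langle\mathcal H_k(x),\xi^{\otimes k}\rangle}{k!}.$$
They satisfy $\mathcal H_k(x)=\mathbb E(x+\mathrm ig)^{\otimes k}$ and $\mathbb E\langle\mathcal H_k(g),\mathcal A\rangle^2\le k!\,\|\mathcal A\|_F^2$.

**Definition 1.** A tensor $\mathcal T$ over $\mathbb R^q$ has *type* $(r,J)$ if it has $r$ *free* modes and $J$ *pairs* of modes, and is symmetric in the free modes, within each pair, and under permutations of the pairs. Each pair has a left and a right mode.

For $0\le a\le r$, flatten $\mathcal T$ into the matrix whose rows are indexed by $a$ free modes and all left modes. The largest spectral norm of these $r+1$ matrices is denoted by $\|\mathcal T\|_\flat$.

We write $\mathcal T[y]$ for the contraction of one free mode with $y$, $\mathcal T[y]^k$ for $k$ such contractions, and $\mathcal T(y)$ for the contraction of all modes. Two facts are immediate.

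* $\|\mathcal T[y]\|_\flat\le\|y\|\,\|\mathcal T\|_\flat$.
* Inserting unit vectors into at least one mode of every pair, and into any further modes, leaves a tensor of Frobenius norm at most $\|\mathcal T\|_\flat$.

We work in the real-number model. Gaussian draws, spectral decompositions and semidefinite programs are charged a cost polynomial in their size.

## III. Related Work

Practical learning methods include Analysis K-SVD [3], geometric conjugate gradients [4] and the stochastic gradient method of [2]. Yaghoobi *et al.* [5] study local optimality. Sandbichler and Schnass [6] prove descent properties and characterize stationary points. Square operators can be learned through complete dictionary learning under independent sparse coefficients [7], [8], and Kronecker dictionaries are locally identifiable [9]. These results do not give global recovery of an overcomplete analysis operator.

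With one zero per signal, the problem resembles a mixture of linear regressions. Cao, Qi and Wang [10] learn such mixtures in polynomial time under Gaussian covariates. Here the number of mixture components is exponential.

Finding a single filter is a robust subspace recovery problem. Hardt and Moitra [11] solve it for data in general position when the inlier fraction exceeds the ratio of the dimensions, which is $1-1/p$ for a hyperplane. They also give evidence of worst-case hardness below that ratio. Small inlier fractions are treated by list decoding [12]–[14], where accurate recovery requires sum-of-squares certificates of anti-concentration.

The closest work is that of Ivkov and Kothari [15]. They obtain spectral approximations in time $p^{\mathrm{poly}(1/\alpha)}$ under certified anti-concentration and certified hypercontractivity of quadratic polynomials. Under these assumptions they also obtain constant-size lists and relative Frobenius bounds, in a stronger contamination model. Bakshi *et al.* [16] certify anti-concentration for further distributions in quasi-polynomial time. Theorem 13 gives the spectral guarantee in time $p^{\mathrm{poly}(1/\alpha)}$ for every distribution with a bounded subgaussian constant, with no anti-concentration assumption.

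Several of our tools are borrowed. Diakonikolas *et al.* [17] used Talagrand's comparison theorem to certify moment upper bounds for all subgaussian distributions. We use its convex-order form [18] and the coupling of Hua, Song and Tudose [19]. Soft outlier removal is standard [21], and the Paley–Zygmund cut in Algorithm 2 follows [15]. Analyzing random contractions through a rare Gaussian shift is familiar from tensor decomposition [22] and is related to covering methods for operator norms [23]. The new ingredients are the certificate of Definition 3 and the descent argument of Lemmas 10–12.

## IV. Sample Complexity

**Definition 2.** A distribution with second moment matrix $\Sigma=\mathbb E\,ss^\top$ is *$K$-subgaussian*, $K\ge1$, if
$$\mathbb E\cosh\langle v,s\rangle\le\exp(K^2v^\top\Sigma v/2)\qquad\text{for all }v.$$

This property is preserved by linear maps. It allows a nonzero mean, atoms, dependent coordinates and a singular $\Sigma$.

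### A. Moment Certificates

Fix an even order $d\ge4$ and put $\varphi(x)=(\mathcal H_k(x)/\sqrt{k!})_{k=0}^d$.

**Definition 3.** A family $(\mathcal M_k)_{k=0}^d$ of symmetric tensors belongs to $\mathfrak C$ if there are tensors $\mathcal T_{r,J}$ of type $(r,J)$, for $r+2J\le d$, and a positive semidefinite operator $C$ on the symmetric $q\times q$ matrices, with the following properties.

* **(C1)** For all $k\le d$ and all $\xi$,
$$\frac{\langle\mathcal M_k,\xi^{\otimes k}\rangle}{\sqrt{k!}}=\sum_{r+2J=k}\frac{2^r}{\sqrt{r!}}\,\frac{\mathcal T_{r,J}(\xi)}{2^JJ!}.$$
* **(C2)** $\|\mathcal T_{r,J}\|_\flat\le1$.
* **(C3)** $L_J^\top L_J\preceq C\otimes \mathrm{Id}$ for $J\ge1$. Here $L_J$ is $\mathcal T_{0,J}$, read as a map from the first pair and the right modes of the other pairs to the left modes of the other pairs.
* **(C4)** The Gaussian symmetric matrix $G\sim\mathcal N(0,C)$ satisfies $\mathbb E\,G^2\preceq \mathrm{Id}$.

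A signed measure $\nu$ is *certified* if $\int\varphi\,d\nu\in\mathfrak C$. We call $(C,(\mathcal T_{r,J}))$ a *certificate* of $\nu$.

**Lemma 4.** *The set $\mathfrak C$ is compact, convex and symmetric, and contains the Euclidean unit ball. Given a family $\mathcal M$, a semidefinite program of size $p^{O(d)}$ yields either a certificate or an element $F$ of the polar set $\mathfrak C^\circ$ with $\langle F,\mathcal M\rangle>1$. Every certified $\nu$ satisfies*
$$\Big|\int\langle a,x\rangle^kd\nu\Big|\le4^k\sqrt{k!}\qquad(\|a\|=1,\ k\le d).\tag{1}$$

*Proof.* Condition (C1) is linear. Conditions (C2)–(C4) are linear matrix inequalities, by a Schur complement in the case of (C3). They bound all variables and are invariant under negating the tensors. They hold strictly for zero tensors and a small multiple of the identity as $C$. The unit ball is obtained from $\mathcal T_{k,0}=2^{-k}\mathcal M_k$, with all other variables zero. Maximizing $t$ subject to $t\mathcal M\in\mathfrak C$ therefore gives a certificate or, by duality, the required $F$.

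For (1), multiply the Hermite generating function by $e^{\|\xi\|^2/2}$ and use (C1), (C2). Since $(2j)!\le4^jj!^2$,
$$\frac1{k!}\Big|\int\langle a,x\rangle^kd\nu\Big|\le\sum_{r+2j=k}\frac{2^r}{\sqrt{r!}\,j!}\le\sum_{r+2j=k}\frac{2^r2^j}{\sqrt{r!\,(2j)!}}\le\frac{(2+\sqrt2)^k}{\sqrt{k!}}.\qquad\blacksquare$$

### B. Certificates for Subgaussian Samples

Write $x\le_{\rm cx}y$ if $\mathbb Ef(x)\le\mathbb Ef(y)$ for all convex $f$. We need three known results.

**Theorem 5.**

1. *([18, Theorem 1.1]) There is a universal $c_0\ge1$ with the following property. If $x$ is centered and $\Pr(|\langle a,x\rangle|>t)\le2e^{-t^2/2}$ for all unit $a$ and $t\ge0$, then $x\le_{\rm cx}c_0g$.*
2. *([19, Proposition 3.3]) If $x$ is finitely supported and $x\le_{\rm cx}g/2$, then $x$ and $g$ can be coupled so that the law of $g$ given $x$ has mean $x$ and a log-concave density with respect to the standard Gaussian measure.*
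3. *([20]) A law with such a density is the image of the standard Gaussian measure under a 1-Lipschitz map.*

**Lemma 6.** *If $x\le_{\rm cx}g/2$ and $|\chi|\le1$, then $\mathbb E[\chi(x)\varphi(x)]\in\mathfrak C$.*

*Proof.* Conditional expectations of $x$ along refining finite partitions satisfy the same hypothesis and converge to $x$ in every $L^t$, $t<\infty$. Since $\mathfrak C$ is closed, we may assume that $x$ is finitely supported.

By Theorem 5 we can write $g=\Psi_x(W_1)$. Here $W$ is a Brownian motion independent of $x$, the map $\Psi_x$ is 1-Lipschitz, and $\mathbb E[g\mid x]=x$. As in Song's argument reproduced in [19, Lemma 2.3], Itô's formula gives
$$g=x+\int_0^1\Gamma_t\,dW_t,\qquad \Gamma_t=\mathbb E[D\Psi_x(W_1)\mid x,W_t].$$
Thus $Q=\int_0^1\Gamma_t\Gamma_t^\top dt$ satisfies $0\preceq Q\preceq\mathrm{Id}$. The exponential martingale yields
$$e^{\langle\xi,x\rangle-\|\xi\|^2/2}=\mathbb E\big[e^{\langle\xi,g\rangle-\|\xi\|^2/2}\,e^{-\xi^\top Q\xi/2}\,\big|\,x\big].$$
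Comparing homogeneous parts proves (C1) for
$$\mathcal T_{r,J}=\frac{\mathbb E[\chi(x)\,\mathcal H_r(g)\otimes(-Q)^{\otimes J}]}{2^r\sqrt{r!}}.$$

For (C2), let $a+b=r$ and test the corresponding flattening against unit tensors $\mathcal U,\mathcal V$. We may assume that they are symmetric in their $a$ and $b$ free modes. The Hermite generating function at $\xi+\xi'$ is the product of those at $\xi$ and $\xi'$ with $e^{-\langle\xi,\xi'\rangle}$. Hence
$$\langle\mathcal H_r\otimes Q^{\otimes J},\mathcal U\otimes\mathcal V\rangle=\sum_k(-1)^kk!\binom ak\binom bk\big\langle\mathcal U[\mathcal H_{a-k}],(\mathrm{Id}^{\otimes k}\otimes Q^{\otimes J})\,\mathcal V[\mathcal H_{b-k}]\big\rangle,$$
where the brackets contract free modes and the Hermite tensors are evaluated at $g$. Now $\|Q\|\le1$ and $\mathbb E\|\mathcal U[\mathcal H_{a-k}]\|_F^2\le(a-k)!$, and likewise for $\mathcal V$. By Cauchy–Schwarz, the expected absolute value of the display is at most
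$$\sqrt{a!\,b!}\sum_k\sqrt{\tbinom ak\tbinom bk}\le2^{r/2}\sqrt{r!}.$$

Finally, define $C$ by $\langle X,CX\rangle=\mathbb E\langle Q,X\rangle^2$. Then $\mathbb EG^2=\mathbb EQ^2\preceq\mathrm{Id}$, which is (C4). For $Y=\sum_kX_k\otimes\psi_k$, Jensen's inequality gives
$$\|L_JY\|^2\le\mathbb E\Big\|\sum_k\langle Q,X_k\rangle\psi_k\Big\|^2=\langle Y,(C\otimes\mathrm{Id})Y\rangle,$$
which is (C3). $\blacksquare$

The algorithm chooses coordinates and weights from the data, so we need a uniform empirical version. Put $L=3c_0K$ and $\Sigma_I=\frac1{|I|}\sum_{i\in I}s_is_i^\top$.

**Definition 7.** An index set $I$ is *admissible* if
$$\frac1{3|I|}\sum_{i\in I}\chi_i\,\varphi(Zs_i)\in\mathfrak C$$
for every $q\le p$, every $Z\in\mathbb R^{q\times p}$ with $Z\Sigma_IZ^\top\preceq L^{-2}\mathrm{Id}$, and all $\chi_i\in[-1,1]$.

**Theorem 8.** *Let $s_i$, $i\in I$, be independent samples of a $K$-subgaussian distribution. If $|I|\ge(dpK\log(e/\delta))^{O(d)}$, then with probability at least $1-\delta$ the set $I$ is admissible and $\Sigma/2\preceq\Sigma_I\preceq2\Sigma$.*

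*Proof.* Let $y=\Sigma^{\dagger/2}s$ and $Y=(y^{\otimes k})_{k\le d}$. Let $\Phi$ be the largest deviation between the empirical and the true mean of $|\langle A,Y\rangle|$ over $\|A\|\le R$.

Since $\mathfrak C^\circ$ lies in the unit ball, we can choose $R=(dp)^{O(d)}$ so that the polynomials $\langle A,Y\rangle$ include all $\langle F,\varphi(Z'y)\rangle$ with $F\in\mathfrak C^\circ$ and $\|Z'\|\le1$. They also include all $\langle a,y\rangle^2$ with $\|a\|=1$. Symmetrization, contraction and the Khintchine–Kahane inequality [24] give, for $t\ge2$,
$$\|\Phi\|_{L^t}\le O\big(R\sqrt{t/|I|}\big)\,\|Y\|_{L^t}\le(dpKt)^{O(d)}/\sqrt{|I|}.$$
With $t=2+\log(1/\delta)$, Markov's inequality shows that $\Phi\le1/2$ with probability at least $1-\delta$. This event implies the bounds on $\Sigma_I$.

On the same event, take $Z$ as in Definition 7. Then $Zs=Z'y$ with $\|Z'\|\le\sqrt2/L$. By Theorem 5, the vector $Zs$ multiplied by an independent random sign satisfies the hypothesis of Lemma 6. Choosing $\chi=\operatorname{sign}\langle F,\varphi\rangle$ there gives $\mathbb E|\langle F,\varphi(Zs)\rangle|\le2$ for every $F\in\mathfrak C^\circ$. The empirical mean is therefore at most 3, and admissibility follows from the bipolar theorem. $\blacksquare$

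## V. Randomized Descent for Analysis Operator Learning

Let $n$ be an integer larger than a universal constant. Put
$$d=c_1n^2,\qquad\varepsilon=n^{-3},\qquad\varrho=2\sqrt{d\log p},$$
where $c_1$ is a large even integer. In Subsections A–C we are given points $x_1,\dots,x_N\in\mathbb R^q$, and an unknown set $I$ satisfies
$$\frac1{3N}\sum_{i\in I}\chi_i\,\varphi(x_i)\in\mathfrak C\qquad\text{for all }\chi_i\in[-1,1].\tag{2}$$

We use two standard Gaussian estimates. For every measurable set $E$, Cauchy–Schwarz applied to the likelihood ratio gives
$$\Pr(g\in E)\ge e^{-\|a\|^2}\Pr(g+a\in E)^2.\tag{3}$$
For $d_1\times d_2$ matrices $A_k$, [25, Theorem 4.1.1] states that
$$\mathbb E\Big\|\sum_kg_kA_k\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_kA_kA_k^\top\Big\|,\Big\|\sum_kA_k^\top A_k\Big\|\Big\}^{1/2}.\tag{4}$$

### A. Outlier Removal

**Lemma 9.** *Let $\gamma>0$ and $|\chi|\le1$, and suppose that $\gamma\chi\mu_w$ is not certified. Then we can decrease $w$ so that at least one more weight vanishes. Under (2), the weight removed from $I$ is at most $3\gamma$ times the total weight removed.*

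*Proof.* Take $F$ from Lemma 4 and put $\tau_i=|\langle F,\varphi(x_i)\rangle|$. Then $\sum_iw_i\tau_i>N/\gamma$, whereas (2) gives $\sum_{i\in I}\tau_i\le3N$. Replace $w_i$ by $w_i(1-\tau_i/\tau_{\max})$, where the maximum is taken over the points of positive weight. $\blacksquare$

### B. Search Directions

Call a unit vector $e$ *regular* for a certificate if
$$\|\mathcal T_{r,J}[e]^k\|_\flat\le\varepsilon^k\qquad\text{for all }r,J\text{ and }0\le k\le r.$$
If $e$ is not regular, we can guess a direction correlated with it. The violation may be exponentially small in $k$, yet the correlation obtained is independent of $k$. This is what keeps our final exponent polynomial.

**Lemma 10.** *There is an efficient randomized procedure that maps a tensor $\mathcal T$ of type $(r,J)$, with $r\ge1$, $r+2J\le d$ and $\|\mathcal T\|_\flat\le1$, to a unit vector $z$ with the following property. If $\|e\|=1$ and $\|\mathcal T[e]^k\|_\flat\ge\varepsilon^k$ for some $1\le k\le r$, then*
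$$\Pr(\langle z,e\rangle\ge\varepsilon/2)\ge p^{-O(d^2/\varepsilon^2)}.$$

*Proof.* Let $t=8\varrho/\varepsilon$ and draw independent $y_1,\dots,y_r\sim\mathcal N(0,t^{-2}\mathrm{Id})$. Put $\mathcal T_0=\mathcal T$ and $\mathcal T_j=\mathcal T_{j-1}[y_j]$. Choose $j\in\{1,\dots,r\}$ uniformly. The top singular vectors of a maximal flattening of $\mathcal T_j$ give a linear functional $\ell$ with $|\ell|\le\|\cdot\|_\flat$ and $\ell(\mathcal T_j)=\|\mathcal T_j\|_\flat$. Define $z'$ by
$$\langle z',y\rangle=\ell(\mathcal T_{j-1}[y]),$$
so that $\|z'\|\le\|\mathcal T_{j-1}\|_\flat$. Return $z'/\|z'\|$, or any unit vector if $z'=0$.

For the analysis, first shift the law so that $y_j=e+g_j/t$ for $j\le k$. Apply (4) to the block diagonal matrix formed by the flattenings of $\mathcal T_{j-1}[g_j]$. Its variance terms are squared norms of flattenings of $\mathcal T_{j-1}$, and $d_1+d_2\le p^{2d}$. Hence, conditionally on the earlier draws, $\mathbb E\|\mathcal T_{j-1}[g_j]\|_\flat\le\varrho\|\mathcal T_{j-1}\|_\flat$. With conditional probability at least $3/4$,
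$$\|\mathcal T_{j-1}[y_j-e]\|_\flat\le\tfrac\varepsilon2\|\mathcal T_{j-1}\|_\flat.\tag{5}$$
By convexity of the norm and symmetry of $g_j$, with conditional probability at least $1/2$,
$$\|\mathcal T_j[e]^{k-j}\|_\flat\ge\|\mathcal T_{j-1}[e]^{k-j+1}\|_\flat.\tag{6}$$
Thus (5) and (6) hold for all $j\le k$ with probability at least $4^{-k}$. By (3), they hold under the original law with probability at least $16^{-k}e^{-kt^2}$.

On this event, (6) gives $\|\mathcal T_k\|_\flat\ge\varepsilon^k$. Some $j\le k$ therefore satisfies $\|\mathcal T_j\|_\flat\ge\varepsilon\|\mathcal T_{j-1}\|_\flat>0$. It is chosen with probability at least $1/d$, and then (5) gives $\langle z',e\rangle\ge\frac\varepsilon2\|\mathcal T_{j-1}\|_\flat$. $\blacksquare$

In a regular direction, one matrix governs both the first and the second derivative of the Fourier transform, as it does for a Gaussian scale mixture.

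**Lemma 11.** *Let $\mu\ge0$ and $\nu=\chi\mu$, $|\chi|\le1$, be certified. Let $e$ be regular for a certificate $(C,(\mathcal T_{r,J}))$ of $\nu$, and let $0\le\theta\le n$. There are a real symmetric matrix $B=B'+b\,\mathrm{Id}$ and a complex matrix $R$ such that*
$$\langle e,\nabla\hat\nu(\theta e)\rangle=\theta\,e^\top Be+O(1/n),\qquad\|\nabla^2\hat\nu(\theta e)-B-R\|=O(1/n).$$
*Moreover, $\|R\|_F=O(n^2)$, $|b|\le1$, $\|B'\|\le1$, and $\langle B',X\rangle^2\le\langle X,CX\rangle$ for all symmetric $X$.*

The proof differentiates (C1) term by term and is given in the Appendix.

### C. The Descent Step

> **Algorithm 1: Randomized descent**
>
> Set $u=0$ and $\gamma=n^{-1/6}$. For $1\le l<n$, put $a_l=\frac2n(1-\frac ln)$. Repeat the following $n^{10}$ times.
>
> 1. Start from $w=(1,\dots,1)$. Apply Lemma 9 until $\mu=\gamma\mu_w$ and all the measures $\cos(l\langle u,x\rangle)\mu$ and $\sin(l\langle u,x\rangle)\mu$, $1\le l<n$, are certified. Let $C_l$ be the operator in the $l$-th cosine certificate.
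> 2. With probability $1/2$, obtain $z$ by applying Lemma 10 to a uniformly chosen tensor with $r\ge1$ from these certificates. Otherwise draw $G\sim\mathcal N(0,\bar C)$, where $\bar C=\sum_la_lC_l$, and let $z$ be a uniformly chosen vector of an orthonormal eigenbasis of $G$, with a random sign.
> 3. Set $u\leftarrow u+n^{-5}z$.
>
> Return a uniformly chosen vector among all the $z$ and all the normalized nonzero iterates $u$.

Step 1 ends after at most $N$ updates. Under (2), it removes weight at most $3\gamma N$ from $I$.

**Lemma 12.** *Assume (2), and suppose that $\int\langle v,x\rangle^2d\mu_I\le n^{-3}$ for some unit vector $v$. With probability at least $p^{-n^{O(1)}}$, Algorithm 1 returns a unit vector $\hat u$ with*
$$\int\langle\hat u,x\rangle^2d\mu_I=O(n^{-1/12}).\tag{7}$$

*Proof.* Consider a round in which $v-u=\kappa e$ with $\|e\|=1$ and $n^{-1/4}\le\kappa\le1$. We claim that, with conditional probability at least $p^{-n^{O(1)}}$, either $z$ satisfies (7) or
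$$\langle z,e\rangle\ge n^{-4}.\tag{8}$$
If $e$ is not regular for one of the certificates, this follows from Lemma 10. Assume that it is regular for all of them.

*A matrix that is small along $e$.* Consider the Fejér kernel and a companion function,
$$h(t)=\frac1n+\sum_la_l\cos lt,\qquad f(t)=\sum_l\frac{a_l}l\sin lt.$$
We have $\sum_la_l=1-1/n$, $h\ge0$, $h\ge1/2$ on $[-1/n,1/n]$, and $|f|=O(\log n/n)$.

The function $\xi\mapsto\int\cos\langle lu+\xi,x\rangle\,d\mu$ equals $\operatorname{Re}(\hat\nu_l^{\cos}+\mathrm i\hat\nu_l^{\sin})$, where $\nu_l^{\cos},\nu_l^{\sin}$ are the measures of Step 1. At $\xi=l\kappa e$ we have $lu+\xi=lv$, so its gradient and Hessian are
$$-\int\sin(l\langle v,x\rangle)\,x\,d\mu\qquad\text{and}\qquad-\int\cos(l\langle v,x\rangle)\,xx^\top d\mu.$$
Apply Lemma 11 to both measures. Its matrices $B$ are real, so only the matrix $B_l$ of the cosine measure survives in the real part. Put $B=-\sum_la_lB_l$. Summing over $l$ and using (1), we obtain a matrix $R$ with $\|R\|_F=O(n^2)$ such that
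$$A:=\int h(\langle v,x\rangle)\,xx^\top d\mu=B+R+O(1/n)\tag{9}$$
in spectral norm. We also obtain
$$\kappa\,e^\top Be=\int f(\langle v,x\rangle)\langle e,x\rangle\,d\mu+O(1/n)=O(\log n/n).$$
In particular, $e^\top Be=O(n^{-1/2})$.

*Guessing its eigenvectors.* By Lemma 11 and Cauchy–Schwarz, $\|B\|\le2$ and $B=B'+b\,\mathrm{Id}$ with $\langle B',X\rangle^2\le\langle X,\bar CX\rangle$. Hence $B'=\bar C^{1/2}Y_0$ with $\|Y_0\|_F\le1$. By (C4) and (4), $\mathbb E\|G\|\le\varrho$.

Write $G=\bar C^{1/2}Y$ with $Y$ standard Gaussian, and let $t=2n\varrho$. Applying (3) with the shift $tY_0$ shows that $\|G/t-B'\|\le1/n$ with probability at least $e^{-t^2}/4$. On this event, $\hat B=G/t+b\,\mathrm{Id}$ is within $1/n$ of $B$ and has the same eigenvectors as $G$. Let $E$ be the span of its eigenvectors with eigenvalue at most $n^{-1/4}$.

*Case 1: $\dim E<n^6$.* Let $y$ be the squared norm of the projection of $e$ onto $E$. Then
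$$n^{-1/4}(1-y)-3y\le e^\top\hat Be=O(n^{-1/2}),$$
so $y\ge n^{-1/4}/5$. One of the basis vectors in $E$, with a suitable sign, satisfies (8).

*Case 2: $\dim E\ge n^6$.* The squares of $z^\top Rz$ over an orthonormal basis sum to $O(n^4)$. Some basis vector $z\in E$ therefore has $z^\top Rz=O(1/n)$, and (9) gives $z^\top Az\le2n^{-1/4}$.

The points with $|\langle v,x\rangle|>1/n$ have $\mu_I$-mass at most $1/n$, and Step 1 removes $\mu_I$-mass at most $3\gamma$. We bound the contribution of these two parts by Cauchy–Schwarz and the fourth moment bound from (1) and (2). This gives
$$\int\langle z,x\rangle^2d\mu_I\le\frac2\gamma z^\top Az+O\big(\sqrt{\gamma+1/n}\big)=O(n^{-1/12}).$$

In either case, the required signed eigenvector is chosen with probability at least $1/(2p)$. This proves the claim.

*Iteration.* Initially $\kappa=1$, and (8) decreases $\kappa^2$ by at least $n^{-10}$. Multiply the conditional probabilities over at most $n^{10}$ rounds. With probability at least $p^{-n^{O(1)}}$, either some $z$ satisfies (7) or some iterate has $\|v-u\|<n^{-1/4}$. In the latter case $u/\|u\|$ is within $2n^{-1/4}$ of $v$, so it satisfies (7) by the second moment bound from (1) and (2). The final choice costs a factor of at most $2n^{10}$. $\blacksquare$

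### D. The Learning Algorithm

For a small universal $c>0$, put
$$\lambda=\frac\alpha{2L^2},\qquad\gamma_0=\frac{c\alpha}{L^4},\qquad\beta=c\gamma_0\lambda^2,\qquad n=\lceil(c\lambda\gamma_0\beta)^{-12}\rceil.$$

> **Algorithm 2: One run of the learner**
>
> Start from $w=(1,\dots,1)$ and repeat the following.
>
> 1. Put $M=\frac1N\sum_iw_is_is_i^\top$. If $M=0$, record it and stop. Otherwise let $q=\operatorname{rank}M$, choose $Z\in\mathbb R^{q\times p}$ with $ZMZ^\top=\lambda\,\mathrm{Id}$, and put $x_i=Zs_i$ for all $i$.
> 2. If $\gamma_0\mu_w$ is not certified, apply Lemma 9 and return to Step 1.
> 3. Record $M$. Run Algorithm 1, which uses its own weights, on $x_1,\dots,x_N$ to obtain $\hat u$. Set $w_i=0$ whenever $\langle\hat u,x_i\rangle^2>\lambda/2$.

**Theorem 13.** *For $\alpha\in(0,1]$ and $K\ge1$ there is $D=D(\alpha,K)\le(2K/\alpha)^{O(1)}$ with the following property. Let $N\ge(p\log(e/\delta))^D$. Suppose that $s_1,\dots,s_N\in\mathbb R^p$ include, at unknown positions, at least $\alpha N$ independent samples of a $K$-subgaussian distribution with second moment matrix $\Sigma$. The other points are arbitrary and may depend on these samples.*

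*Given the points and $\alpha,K,\delta$, a randomized algorithm uses $N^{O(1)}$ operations and returns at most $p^D\log(e/\delta)$ matrices. With probability at least $1-\delta$, one of them satisfies*
$$\Sigma\preceq M\preceq D\,\Sigma.$$

*Proof.* Let $I$ index the independent samples. By Theorem 8, except with probability $\delta/2$, the set $I$ is admissible and $\Sigma/2\preceq\Sigma_I\preceq2\Sigma$. Fix such data and consider one run.

*Termination.* In Step 3, every unit vector $u$ satisfies $\int\langle u,x\rangle^2d\mu_w=\lambda$ and, by (1), $\int\langle u,x\rangle^4d\mu_w=O(1/\gamma_0)$. If the step removes mass $y$, Cauchy–Schwarz gives
$$\lambda\le\lambda/2+O\big(\sqrt{y/\gamma_0}\big).$$
Hence $y\ge\beta$. Step 3 is thus executed at most $1/\beta$ times, and Lemma 9 is applied in Step 2 at most $N$ times.

*The invariant.* Suppose that
$$\sum_{i\in I}(1-w_i)\le3\gamma_0\sum_{i=1}^N(1-w_i),\tag{10}$$
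as is the case initially. Admissibility with $q=1$ and (1) give
$$\frac1{|I|}\sum_{i\in I}\langle a,s_i\rangle^4=O(L^4)\,(a^\top\Sigma_Ia)^2.$$
By Cauchy–Schwarz and (10), the weight removed from $I$ carries at most a fraction $O(L^2\sqrt{\gamma_0/\alpha})\le1/2$ of $a^\top\Sigma_Ia$. Therefore $M\succeq\frac\alpha2\Sigma_I$. It follows that $Z\Sigma_IZ^\top\preceq L^{-2}\mathrm{Id}$, so (2) holds. By Lemma 9, Step 2 preserves (10).

*Success or progress.* Suppose that (10) holds on entering Step 3. If every unit $v$ has $\int\langle v,x\rangle^2d\mu_I>n^{-3}$, then $Z\Sigma_IZ^\top\succeq n^{-3}ZMZ^\top$. The range of $\Sigma_I$ lies in that of $M$, on which $Z$ is injective. Thus the recorded matrix satisfies
$$\tfrac\alpha2\Sigma_I\preceq M\preceq n^3\Sigma_I.\tag{11}$$
Otherwise Lemma 12 applies. When it succeeds, Markov's inequality shows that the cut removes $\mu_I$-mass $O(n^{-1/12}/\lambda)\le3\gamma_0\beta$. The total mass removed is at least $\beta$, so (10) is preserved. Finally, if the run stops with $M=0$ while (10) holds, then $\Sigma_I=0$ and (11) holds again.

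One run therefore records a matrix satisfying (11) with probability at least $p^{-n^{O(1)}/\beta}$. Perform $p^{n^{O(1)}/\beta}\log(2/\delta)$ independent runs and multiply the recorded matrices by $4/\alpha$. Since $n$, $d$ and $1/\beta$ are polynomial in $K/\alpha$, all the stated bounds follow. $\blacksquare$

## VI. Analysis Operator Recovery

### A. Arbitrary Operators

**Theorem 14.** *Let $\Omega\in\mathbb R^{m\times p}$ have unit rows, and let $(s,\Lambda)$ be a random signal with its cosupport. Assume for every $j$ that*

* *$\Pr(j\in\Lambda)\ge\alpha$;*
* *given $j\in\Lambda$, the signal is $K$-subgaussian, with second moment matrix $\Sigma_j$;*
* *$\omega_j^\top\Sigma_j\omega_j\le\sigma^2$, and the second smallest eigenvalue of $\Sigma_j$ is at least $a^2>0$.*

*Let the training set consist of $\rho N$ independent copies of $s$ and $(1-\rho)N$ arbitrary points. Put $D=D(\alpha\rho/2,K)$ and let $N\ge(p\log(2em/\delta))^D$. In $N^{O(1)}$ operations we can compute at most $p^D\log(2em/\delta)$ unit vectors such that, with probability at least $1-\delta$, every row has a candidate $\hat\omega$ with*
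$$\sin\angle(\hat\omega,\omega_j)\le2\sqrt D\,\sigma/a.$$

*Suppose in addition that $\sigma=0$ and that every hyperplane through the origin other than the $\omega_j^\perp$ has probability at most $\alpha-\Delta$, where $\Delta>0$. Let $\rho\ge1-\Delta/4$, and let $N$ exceed a universal multiple of $(p+\log(1/\delta))/\Delta^2$. Then $\Omega$ is recovered exactly, up to signs, order and repetitions of its rows, with probability at least $1-2\delta$.*

*Proof.* By a Chernoff bound, except with probability $\delta/2$, each $j$ lies in the cosupport of at least $\alpha\rho N/2$ clean samples. Given their positions, these are independent samples of the conditional law. Apply Theorem 13 with failure probability $\delta/(2m)$, and return a bottom eigenvector of each matrix. The algorithm does not depend on $j$, so a union bound covers all rows.

If $\Sigma_j\preceq M\preceq D\Sigma_j$, the bottom eigenvector of $M$ satisfies
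$$\hat\omega^\top\Sigma_j\hat\omega\le\hat\omega^\top M\hat\omega\le\omega_j^\top M\omega_j\le D\sigma^2.$$
The sines of the angles that $\hat\omega$ and $\omega_j$ make with a bottom eigenvector of $\Sigma_j$ are thus at most $\sqrt D\sigma/a$ and $\sigma/a$. This proves the first claim.

Hyperplanes through the origin have VC dimension at most $p$. Hence, with probability at least $1-\delta$, the fraction of training points on each of them differs from its probability by less than $\Delta/2$, outliers included. Keep the candidates that annihilate at least $(\alpha-\Delta/2)N$ points. $\blacksquare$

### B. The Standard Signal Model

Synthetic co-sparse signals are commonly generated by projecting a Gaussian vector [1], [6]. Let $P_\Lambda$ project onto the common kernel of the rows in $\Lambda$, and let
$$s=P_\Lambda g+\sigma g',$$
where $\Lambda$ and the standard Gaussian vectors $g,g'$ are independent.

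**Corollary 15.** *Let $\Omega$ and the law of $\Lambda$ be arbitrary, subject to*
$$\Pr(j\in\Lambda)\ge\alpha,\qquad\mathbb E[P_\Lambda\mid j\in\Lambda]\succeq a^2(\mathrm{Id}-\omega_j\omega_j^\top)\tag{12}$$
*for all $j$. Then Theorem 14 applies with $K=1/a$.*

*Proof.* Given $\Lambda\ni j$, the signal is Gaussian with covariance
$$P_\Lambda+\sigma^2\mathrm{Id}\preceq\mathrm{Id}-\omega_j\omega_j^\top+\sigma^2\mathrm{Id}\preceq a^{-2}\Sigma_j.\qquad\blacksquare$$

The second condition in (12) says quantitatively that a filter is determined by the signals assigned to it. We verify it for two deterministic families.

**Corollary 16.** *Let $\sigma=0$, and let each row belong to $\Lambda$ independently with a fixed probability $\theta>0$. In the following cases, $\Omega$ is recovered exactly in time polynomial in $p$ with probability $0.99$, even if a fraction $\theta/8$ of the training points is adversarial.*

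1. *$\|\Omega\|^2\le B_0$ and $|\langle\omega_i,\omega_j\rangle|\le(\log m)^{-2}$ for $i\ne j$, where $\theta\le\theta_0(B_0)$ and $m\ge m_0(B_0,\theta)$.*
2. *$\Omega$ is the normalized finite difference operator of a simple graph of maximum degree $k$, and $\theta\le1/(9k^2)$.*

*Proof.* We verify (12) and the margin $\Delta=\theta/2$. Almost surely, $\langle\omega,s\rangle=0$ holds exactly when $\omega$ is in the span of the rows in $\Lambda$.

1) We use the random restriction theorem of Bourgain and Tzafriri, in the following form implied by [26]. For each $\eta>0$ there is $\theta_1>0$ such that, for large $m$, the following holds. If an $m\times m$ matrix has norm at most 1 and entries of modulus at most $(\log m)^{-2}$, then a random principal submatrix of density $\theta_1$ has norm at most $\eta$ with probability at least $1-1/m$.

Apply this to $(\Omega\Omega^\top-\mathrm{Id})/B_0$ with $\eta=1/(4B_0)$, and put $\theta_0=\min\{\theta_1/2,1/(128B_0)\}$. Draw a set $\Gamma$ of density $2\theta$, and obtain $\Lambda$ by keeping each of its elements with probability $1/2$. We have $\mathbb E\sum_{i\in\Gamma\setminus\{j\}}\langle\omega_i,\omega_j\rangle^2\le1/64$. So, with probability at least $1/2$, the Gram matrix of $\Gamma\cup\{j\}$ is within $1/2$ of the identity.

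On that event, write $v\perp\omega_j$ as $v_0+\sum_{i\in\Gamma\cup\{j\}}b_i\omega_i$, with $v_0$ orthogonal to these rows. Since $v-v_0\perp\omega_j$, we have $\|v-v_0\|^2\le\frac32\sum_{i\ne j}b_i^2$. Averaging over the thinning gives
$$\mathbb E\big[\|P_{\Lambda\cup\{j\}}v\|^2\mid\Gamma\big]\ge\|v_0\|^2+\tfrac14\sum_{i\ne j}b_i^2\ge\tfrac16\|v\|^2.$$
Thus (12) holds with $a^2=1/12$.

Now let $\omega\neq0$ be parallel to no row, and put $t=\lceil\log_2(8/\theta)\rceil$. For large $m$, any $2t$ rows are independent. Hence $\omega$ has at most one representation by fewer than $t$ rows, and these rows all lie in $\Lambda$ with probability at most $\theta^2$. With probability at least $1-1/m$, the rows in $\Gamma$ are independent. A longer representation within $\Gamma$ is then unique and survives the thinning with probability at most $2^{-t}$. The total probability is at most $\theta^2+\theta/8+1/m\le\theta/2$.

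2) Here $P_\Lambda$ averages over the connected components of $\Lambda$. Condition on an edge $j$. Its endpoints form a component with probability at least $(1-\theta)^{2k}$, and every other vertex is isolated with at least this probability. Hence (12) holds with $a=(1-\theta)^k$.

A vector $\omega$ annihilates the signal only if it sums to zero on every component. If such a nonzero vector is not parallel to a row, its support contains three vertices or two nonadjacent ones. None of these can be isolated, so $\Lambda$ contains two of the at most $3k$ edges incident to them. This has probability at most $9k^2\theta^2/2\le\theta/2$. $\blacksquare$

*Remark 1.* For a separable operator $\Omega^{(1)}\otimes\dots\otimes\Omega^{(T)}$, the norm is the product of the factor norms and the coherence is the largest factor coherence. Case 1 therefore covers the separable operators of [2] whose factors are incoherent and have a bounded product of norms. The hypotheses for exact recovery in Theorem 14 are invariant under invertible linear maps, so both cases also hold in an unknown basis.

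### C. The Size of the List

Without a margin, neither the list nor the growth of the exponent can be avoided.

**Theorem 17.** *Let $\alpha\le1/4$, let $k$ be the largest even integer not exceeding $1/(8\alpha^2)$, and let $p\ge k$. Any algorithm with the guarantee of Theorem 13 for $K=\sqrt2$, $\delta=1/2$ and large $N$, with any finite approximation factor, must return at least $\frac14\binom pk$ matrices on some input. In particular, $D(\alpha,\sqrt2)=\Omega(\alpha^{-2})$.*

*Proof.* Draw the points uniformly from $\{\pm1\}^p$. For each $k$-set $S$, the hyperplane $\sum_{i\in S}s_i=0$ has probability at least $1/\sqrt{2k}\ge2\alpha$. For large $N$ it contains $\alpha N$ of the points with probability at least $1/2$.

The conditional law can be generated by matching the elements of $S$ at random and giving each pair opposite random signs. For $v$ in the hyperplane, this shows $\mathbb E\cosh\langle v,s\rangle\le e^{\|v\|^2}$. Also,
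$$\mathbb E\langle v,s\rangle^2=\tfrac k{k-1}\|v_S\|^2+\|v_{S^c}\|^2\ge\|v\|^2.$$
The conditional law is thus $\sqrt2$-subgaussian and spans the hyperplane. Each of the $\binom pk$ hyperplanes must be the range of a returned matrix with probability at least $1/4$. $\blacksquare$

If the inliers are in general position, a short list suffices. No certificate of this property is needed.

**Corollary 18.** *In Theorem 13, suppose that the distribution gives probability zero to every proper subspace of $U=\operatorname{range}\Sigma$. In $N^{O(1)}$ operations we can compute at most $2/\alpha$ subspaces that include $U$ with probability at least $1-\delta$.*

*Proof.* Process the distinct ranges of the returned matrices in order of increasing dimension. Keep a subspace if it contains at least $\alpha N/2$ unmarked points, and then mark those points. At most $2/\alpha$ subspaces are kept. Each subspace kept before $U$ meets $U$ in a proper subspace, so almost surely it contains at most $p$ inliers. Since $\alpha N-2p/\alpha\ge\alpha N/2$, the subspace $U$ is kept. $\blacksquare$

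## VII. Conclusion

Under a subgaussian assumption, the filters of an analysis operator can be found globally in polynomial time whenever each one is determined by a constant fraction of the signals. The guarantee is exact without noise, stable with noise, and allows adversarial outliers. It rests on list-decodable spectral estimation without anti-concentration, whose cost we have placed between $p^{\Omega(\alpha^{-2})}$ and $p^{\mathrm{poly}(K/\alpha)}$.

The polynomial in the exponent has high degree, so the method is not a practical replacement for gradient schemes. Its optimal degree remains open, as do heavier tails and polynomial running time for arbitrary operators when $\alpha$ tends to zero with $p$.

## Appendix: Proof of Lemma 11

*Truncation.* With $y=x+\mathrm ig$ and the inner product extended bilinearly,
$$\hat\nu(\xi)=e^{-\|\xi\|^2/2}\int\mathbb E\,e^{\mathrm i\langle\xi,y\rangle}d\nu.$$
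Keep the terms of degree less than $d/2$ in the inner exponential. For $j\le2$, the $j$-th derivative of the remainder in a unit direction $a$ is bounded by
$$\frac{|\langle a,y\rangle|^j\,|\langle\xi,y\rangle|^{d/2-j}}{(d/2-j)!}\,e^{|\langle\xi,g\rangle|}.$$
We have $|\nu|\le\mu$. By (1), $\mu$ has mass at most 1 and $\int\mathbb E|\langle a,y\rangle|^dd\mu\le O(\sqrt d)^d$. For $\|\xi\|\le n$, Hölder's inequality therefore bounds the integrated remainder by $e^{n^2}O(n/\sqrt d)^{d/2}$. This is $O(1/n)$ when $c_1$ is large.

The factor $e^{-\|\xi\|^2/2}$ and its first two derivatives are bounded. By (C1), up to errors $O(1/n)$ in the gradient and the Hessian, we may thus replace $\hat\nu$ by
$$\sum_{r+2J<d/2}\mathrm i^{r+2J}\frac{2^r}{\sqrt{r!}}\,E_{r,J}(\xi),\qquad E_{r,J}(\xi)=e^{-\|\xi\|^2/2}\,\frac{\mathcal T_{r,J}(\xi)}{2^JJ!}.\tag{13}$$

*Differentiation.* Let $\pi_J=e^{-\theta^2/2}(\theta^2/2)^J/J!$ be the Poisson weights, with $\pi_J=0$ for $J<0$. For $J\ge1$, let $M_{r,J}$ be the matrix obtained from $\mathcal T_{r,J}$ by inserting $e$ into all modes except one pair. Put $M_{r,0}=0$ and
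$$B_{r,J}=\pi_{J-1}M_{r,J}-\pi_J\mathcal T_{r,J}(e)\,\mathrm{Id}.$$
Regularity gives $\|M_{r,J}\|\le\varepsilon^r$ and $|\mathcal T_{r,J}(e)|\le\varepsilon^r$. Since $E_{r,J}(\theta e)=\theta^r\pi_J\mathcal T_{r,J}(e)$,
$$\langle e,\nabla E_{r,J}(\theta e)\rangle=\theta^{r+1}e^\top B_{r,J}e+r\theta^{r-1}\pi_J\mathcal T_{r,J}(e).\tag{14}$$

In the Hessian, collect the terms in which both derivatives fall on the same pair, together with the identity term of the Gaussian factor. This gives
$$\nabla^2E_{r,J}(\theta e)=\theta^rB_{r,J}+R_{r,J}.\tag{15}$$
In every term of $R_{r,J}$, at least one mode of each pair is contracted with $e$, so the second fact after Definition 1 applies. Grouping the terms according to whether two, one or no derivatives fall on free modes yields
$$\begin{aligned}\|R_{r,J}\|_F\le{}&r(r-1)(\theta\varepsilon)^{r-2}\pi_J+2r\theta(\theta\varepsilon)^{r-1}(\pi_{J-1}+\pi_J)\\&+\theta^2(\theta\varepsilon)^r(\pi_{J-2}+2\pi_{J-1}+\pi_J).\end{aligned}$$

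*Summation.* We have $\sum_J\pi_J=1$, $\theta\le n$ and $\theta\varepsilon\le n^{-2}$. With the coefficients in (13), the matrices $R_{r,J}$ therefore sum to a matrix $R$ with $\|R\|_F=O(n^2)$. The terms with $r\ge1$ contribute $O(n^2\varepsilon)=O(1/n)$ through (14), and $O(n\varepsilon)$ in spectral norm through the first term of (15).

The terms with $r=0$ leave the real matrix
$$B=\sum_{2J<d/2}(-1)^JB_{0,J}=B'+b\,\mathrm{Id},\qquad B'=\sum_{2J<d/2}(-1)^J\pi_{J-1}M_{0,J}.$$
Clearly $\|B'\|\le1$ and $|b|\le1$. For $J\ge1$, condition (C3) gives
$$|\langle M_{0,J},X\rangle|\le\|L_J(X\otimes e^{\otimes(J-1)})\|\le\langle X,CX\rangle^{1/2}.$$
The same bound follows for $B'$, because the Poisson weights sum to at most 1. $\blacksquare$

## References

[1] S. Nam, M. E. Davies, M. Elad and R. Gribonval, "The cosparse analysis model and algorithms," arXiv:1106.4987.

[2] M. Seibert, J. Wörmann, R. Gribonval and M. Kleinsteuber, "Learning co-sparse analysis operators with separable structures," arXiv:1503.02398.

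[3] R. Rubinstein, T. Peleg and M. Elad, "Analysis K-SVD: A dictionary-learning algorithm for the analysis sparse model," *IEEE Trans. Signal Process.*, 2013.

[4] S. Hawe, M. Kleinsteuber and K. Diepold, "Analysis operator learning and its application to image reconstruction," *IEEE Trans. Image Process.*, 2013.

[5] M. Yaghoobi, S. Nam, R. Gribonval and M. E. Davies, "Constrained overcomplete analysis operator learning for cosparse signal modelling," arXiv:1205.4133.

[6] M. Sandbichler and K. Schnass, "Online and stable learning of analysis operators," arXiv:1704.00227.

[7] D. Spielman, H. Wang and J. Wright, "Exact recovery of sparsely-used dictionaries," *COLT*, 2012.

[8] J. Sun, Q. Qu and J. Wright, "Complete dictionary recovery over the sphere I, II," *IEEE Trans. Inf. Theory*, 2017.

[9] Z. Shakeri, A. D. Sarwate and W. U. Bajwa, "Identifiability of Kronecker-structured dictionaries for tensor data," arXiv:1712.03471.

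[10] Y. Cao, H. Qi and H. Wang, "Learning mixtures of linear regressions in polynomial time," arXiv:2612.50967.

[11] M. Hardt and A. Moitra, "Algorithms and hardness for robust subspace recovery," *COLT*, 2013.

[12] S. Karmalkar, A. R. Klivans and P. K. Kothari, "List-decodable linear regression," arXiv:1905.05679.

[13] P. Raghavendra and M. Yau, "List decodable subspace recovery," arXiv:2002.03004.

[14] A. Bakshi and P. K. Kothari, "List-decodable subspace recovery: Dimension independent error in polynomial time," arXiv:2002.05139.

[15] M. Ivkov and P. K. Kothari, "List-decodable covariance estimation," arXiv:2206.10942.

[16] A. Bakshi, P. Kothari, G. Rajendran, M. Tulsiani and A. Vijayaraghavan, "Efficient certificates of anti-concentration beyond Gaussians," arXiv:2405.15084.

[17] I. Diakonikolas, S. B. Hopkins, A. Pensia and S. Tiegel, "SoS certifiability of subgaussian distributions and its algorithmic applications," *STOC*, 2025.

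[18] R. van Handel, "On the subgaussian comparison theorem," arXiv:2512.18588.

[19] D. Hua, A. Song and S. Tudose, "On Talagrand's convexity conjecture," arXiv:2605.10908.

[20] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, 2000.

[21] I. Diakonikolas and D. M. Kane, *Algorithmic High-Dimensional Robust Statistics*. Cambridge University Press, 2023.

[22] T. Ma, J. Shi and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," *FOCS*, 2016.

[23] F. Brandão and A. Harrow, "Estimating operator norms using covering nets," preprint, 2015.

[24] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[25] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[26] J. A. Tropp, "The random paving property for uniformly bounded matrices," *Studia Math.*, 2008.
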